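# A ONE-BIT THRESHOLD FOR LEARNING IN A PARI-MUTUEL POOL

Claude

*Autonomous unpublished manuscript*

**Summary:** Thrall's iterated wager is studied for Bayesian bettors who hold private signals, watch the pool, and each bet as though last. Take two horses, bounded signals, positive opening odds, and any positive track take. The pool can then reveal the winner only if a signal carries more than one bit of Kullback–Leibler information. Above one bit it does so with positive probability, provided the winner can attract a bet at all. Versions for n horses are proved, and the speed of learning is found for two horses with normal signals.

## Introduction.

Isaacs and Thrall¹ found the best wager of a risk-neutral bettor who sees a pari-mutuel pool s and has winning probabilities p. Thrall then sent a succession of bettors to the window, all with the same p, each maximizing as if no one came after. By his formula (44), each bettor only halves the logarithmic distance between the pool and its limit. Thus betting, once begun, never ends.

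Thrall takes p as given. But a wager discloses something about the estimate behind it, and later bettors can use that. We therefore ask: if each bettor brings a private signal, does the iteration discover the winner?

Earlier work suggests that with bounded signals it should not. In the classical herding model such signals lead to incomplete learning.² Continuous actions can repair this,³ but in the standard models of sequential trade a transaction cost brings the failure back, since informed traders eventually abstain.⁴ The track's take is such a cost. Sequential pari-mutuel betting with private signals has been studied for strategic bettors with unit stakes.⁵ Duopoly pricing can produce learning from bounded signals, under a tail condition that no finite signal space satisfies.⁶

In Thrall's iteration the answer depends on the amount of information in a signal. The posted odds can approach their limit only by successive halvings. If belief converges faster than this, it can stay ahead of the odds forever, so that every bettor has a profitable wager and discloses her estimate. If it does not, the odds catch up. The dividing line is one bit per bettor, whatever the size of the take. We know of no earlier threshold of this kind.

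Section 1 collects properties of a single wager, and section 2 sets up the iteration. Section 3 gives an exact criterion for unbroken betting, for any number of horses. Section 4 derives the threshold. It is sharp for two horses, and also for n horses with finitely many signals and a generic prior. Section 5 shows that, for two horses with normal signals, the exponential rate of learning jumps at the threshold from zero to the rate for fully public signals. Section 6 gives an example.

---

¹ Thrall, R. M., "Some Results in Non-Linear Programming," RAND RM-909, 1952. Isaacs, R., "Optimal Horse Race Bets," *Amer. Math. Monthly* 60, 1953.

² Banerjee, A., *Quart. J. Econ.* 107, 1992. Bikhchandani, S., Hirshleifer, D., and Welch, I., *J. Polit. Econ.* 100, 1992. Smith, L., and Sørensen, P., "Pathological Outcomes of Observational Learning," *Econometrica* 68, 2000. We take from the last paper the use of the likelihood-ratio martingale and the distinction between bounded and unbounded signals.

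³ Lee, I. H., "On the Convergence of Informational Cascades," *J. Econ. Theory* 61, 1993.

⁴ Romano, M. G., "Learning, Cascades and Transaction Costs," CSEF Working Paper 123, 2006. Cipriani, M., and Guarino, A., "Transaction Costs and Informational Cascades in Financial Markets," ECB Working Paper 736, 2007. See also Lee, I. H., *Rev. Econ. Stud.* 65, 1998.

⁵ Koessler, F., Noussair, C., and Ziegelmeyer, A., "Parimutuel Betting under Asymmetric Information," *J. Math. Econ.* 44, 2008.

⁶ Arieli, I., Koren, M., and Smorodinsky, R., "The Implications of Pricing on Social Learning," arXiv:1905.03452.

---

## §1. A Single Wager.

Let $n\ge2$ and $0<Q<1$. Put $c=1-Q$ (the take) and $q=c/Q$. For a vector, the subscript 0 denotes the sum of the components. Given a pool $s>0$ and probabilities $p>0$, the expected profit of a wager $x\ge0$ is

$$F(x,s,p)=Q(x_0+s_0)\sum_{j=1}^n\frac{p_jx_j}{s_j+x_j}-x_0. \tag{1}$$

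Let $\mu>0$ be the unique root of the equivalent equations

$$\sum_j\max(s_j,\mu p_j)=\frac{\mu}{Q},\qquad \sum_j(s_j-\mu p_j)^+=q\mu. \tag{2}$$

The theorem of Isaacs and Thrall (Theorem 3 of RM-909, with $\mu=\lambda_t^2$) says that (1) has a unique maximizer x, and that the new pool $s'=s+x$ is

$$s_j'=\max\bigl(s_j,\sqrt{\mu p_js_j}\bigr). \tag{3}$$

Horse j is *backed* if $x_j>0$, that is, if $\mu p_j>s_j$. The bettor *abstains* if $x=0$. By (2), at least one horse is not backed. From (2) and (3),

$$\mu=Q\sum_j \frac{s_j'^{\,2}}{s_j}\ge Qs_0,\qquad\text{and}\qquad p_j=\frac{s_j'^{\,2}}{\mu s_j}\ \text{ if } j \text{ is backed}. \tag{4}$$

So anyone who sees s and s′ learns $p_j$ for every horse that is backed.

We single out horse 1 and call the others its *rivals*. Put $\sigma=s_2+\dots+s_n$ and

$$e=\frac{1-p_1}{p_1},\qquad h=\frac{Qs_0}{s_1}-1=\frac{Q\sigma}{s_1}-c,\qquad g=c\log\Bigl(1+\frac hc\Bigr)=c\log\frac{\sigma}{qs_1}. \tag{5}$$

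Thus e gives the bettor's odds against horse 1, and h gives the posted odds. The quantities g and h have the same sign, and $g\le h$. If $0<h\le c$, then $g\ge h\log2$. Since $\mu\ge Qs_0$,

$$e<h\ \text{ implies that horse 1 is backed.} \tag{6}$$

If horse 1 is backed, (2) gives $q\mu\le\sigma$, and so $s_1'^{\,2}\le\sigma s_1/q$. Since $\sigma'\ge\sigma$ in every case,

$$g'\ge g/2\ \text{ if horse 1 is backed},\qquad g'\ge g\ \text{ otherwise}. \tag{7}$$

If horse 1 alone is backed, (2) gives $\mu p_1=Q\sigma/(c+e)$, while $s_1=Q\sigma/(c+h)$. In this case $e<h$, and

$$c+h'=\sqrt{(c+h)(c+e)},\qquad e<h'\le\frac{h+e}{2}<h. \tag{8}$$

Finally, if $h>0$ then $s_0<\sigma/c$, and (2) gives $\mu\le s_0/q<\sigma/(cq)$. As $p_j\le e$ for every rival,

$$\text{no rival is backed if }\ h>0\ \text{ and }\ e\le cq\min_{j\ne1}s_j/\sigma. \tag{9}$$

## §2. Iteration with Private Signals.

The winner is drawn from a common prior $\pi^{(0)}>0$, and the opening pool $s^{(0)}>0$ is fixed. If horse j is to win, the signals $\xi_1,\xi_2,\dots$ are independent with a positive density $f_j$, taken with respect to a common measure. Bettor k sees $s^{(0)},\dots,s^{(k-1)}$ and $\xi_k$, and forms her posterior $p^{(k)}$. She makes the wager that maximizes $F(x,s^{(k-1)},p^{(k)})$, leaving the pool $s^{(k)}$. This rule is known to all.

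Unless otherwise stated, P and E are conditional on horse 1 being the winner, and assertions about the process hold almost surely. Two assumptions are in force from now on.

**(A)** No $f_j$ is a convex combination of the others.

**(B)** The opening odds on horse 1 are positive: $s_1^{(0)}<Qs_0^{(0)}$.

The signals are *bounded* if $1/K\le f_j/f_1\le K$ for some K and all j. They are *unbounded* if $P(\max_{j\ne1}f_j/f_1<\eta)>0$ for every $\eta>0$.

By (A) there is a $\delta>0$ such that, for every j and every mixture f of the densities other than $f_j$,

$$P\bigl(f_j>(1+\delta)f\bigr)\ge\delta,\qquad P\bigl(f>(1+\delta)f_j\bigr)\ge\delta. \tag{10}$$

Indeed, each of two distinct densities exceeds the other with positive probability. The probabilities in (10) are lower semicontinuous in the weights of f, and the weights range over a compact set.

Let $\mathcal F_k$ be generated by the pools up to time k, and $\mathcal G_k$ by $\xi_1,\dots,\xi_k$. Let $\pi^{(k)}$ be the public posterior given $\mathcal F_k$. Write $h_k,g_k$ for the quantities (5) of the pool $s^{(k)}$, so that $h_0,g_0$ are the opening values. Write $e_k$ and $\varepsilon_k$ for the odds against horse 1 under $p^{(k)}$ and $\pi^{(k)}$ respectively. Then

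$$e_k=\varepsilon_{k-1}Z_k,\qquad Z_k=f_\theta(\xi_k)/f_1(\xi_k),$$

where $f_\theta$ is the mixture of the rivals' densities with weights θ proportional to $\pi^{(k-1)}$. Bayes' rule gives

$$\frac{\pi_j^{(k)}}{\pi_1^{(k)}}=\frac{\pi_j^{(k-1)}}{\pi_1^{(k-1)}}\,E\Bigl[\frac{f_j(\xi_k)}{f_1(\xi_k)}\Bigm|\mathcal F_k\Bigr],\qquad \varepsilon_k=E[e_k\mid\mathcal F_k]. \tag{11}$$

A function of $\xi_k$ and the earlier pools has the same conditional mean given $\mathcal G_{k-1}$ as given $\mathcal F_{k-1}$. Hence the ratios in (11), and their sum $\varepsilon_k$ over $j\neq 1$, are positive $\mathcal G_k$-martingales. It follows that $\pi^{(k)}$ converges to a vector $\pi^*$ with $\pi_1^*>0$. We say that the winner is *revealed* if $\varepsilon_k\to0$.

From (4), (6) and (11),

$$\pi_j^{(k)}=p_j^{(k)}\ \text{ if bettor } k \text{ backs } j;\qquad \varepsilon_k\ge h_k\ \text{ if she abstains}. \tag{12}$$

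From (7) and (B),

$$h_k\ge g_k\ge2^{-(k-m)}g_m>0\qquad(k\ge m\ge0). \tag{13}$$

We first show that the pool converges. Choose $\bar p>\pi^*$ with $Q\bar p_0<1$. Choose m so that $\pi^{(k)}\le\bar p$ for $k>m$, and M so that $s^{(m)}\le M\bar p$. Suppose that $k>m$ and $s^{(k-1)}\le M\bar p$, and let $\mu_k$ be bettor k's root of (2). If $\mu_k>M$, then by (12) the j-th term of the first sum in (2) is at most $\mu_k\bar p_j$. This gives $1\le Q\bar p_0$, which is false. So $\mu_k\le M$, and (3) and (12) give $s^{(k)}\le M\bar p$. Therefore $s^{(k)}$ increases to a finite limit $s^*$, and $\mu_k\to Qs_0^*$ by (4).

Suppose that horse j is backed infinitely often. Then (4) and (12) give

$$Qs_0^*\pi_j^*=s_j^*, \tag{14}$$

so $\pi_j^*>0$. By (10) and the conditional Borel–Cantelli lemma, there are infinitely many k whose signal multiplies the odds in favor of j by at least $1+\delta$. If $\pi_j^*<1$, then $\liminf p_j^{(k)}>\pi_j^*$ along these k. By (14), all but finitely many of these bettors back j, and then (12) contradicts the convergence of $\pi^{(k)}$. Thus $\pi_j^*=1$, which forces $j=1$. Equation (14) then says that $h_k\to0$.

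On the other hand, if only finitely many bets are made, (12) and (13) show that $\lim\varepsilon_k>0$.

There are three possible courses of events. In *silence* (the event S), only finitely many bettors bet. In *unbroken betting* (the event U), only finitely many abstain. Otherwise betting is *intermittent*.

Unbounded signals exclude silence. For on S, $h_k$ is eventually a positive constant and $\varepsilon_k$ is bounded. Hence $e_k<h_{k-1}$ infinitely often, contrary to (6).

Bounded signals exclude intermittence. To see this, consider a time m at which

$$h_m\le\varepsilon_m,\qquad K^3\varepsilon_m\le cq\min_{j\ne1}s_j^{(m)}/\sigma^{(m)}. \tag{15}$$

Let τ be the first $k\ge m$ with $\varepsilon_k\ge K\varepsilon_m$. For $m\le k\le\tau$ we have $\varepsilon_k\le K^2\varepsilon_m$. By (9), none of the bettors $m+1,\dots,\tau+1$ backs a rival, whatever her signal, and so h does not increase. If τ is finite, bettor $\tau+1$ has $e_{\tau+1}\ge\varepsilon_m\ge h_\tau$ whatever her signal. By (8) she is certain to abstain. Neither the pool nor the public belief changes then or later.

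The martingale $\varepsilon_k$ is therefore at most $K^2\varepsilon_m$ for all $k\ge m$. Its limit vanishes outside S, so

$$\varepsilon_m=E[\lim\varepsilon_k\mid\mathcal G_m]\le K^2\varepsilon_m\,P(S\mid\mathcal G_m).$$

If betting is intermittent, (15) holds at every sufficiently late abstention. Then $P(S\mid\mathcal G_m)\ge K^{-2}$ infinitely often. By Lévy's zero-one law, this has probability zero outside S. We have obtained our first theorem.

**Theorem 1.** *Assume (A) and (B). Almost surely the pool converges, and the rivals are backed only finitely often. The winner is revealed if and only if infinitely many bets are made, and in that case $h_k\to0$. With bounded signals, intermittent betting has probability zero. With unbounded signals, silence has probability zero.*

## §3. A Criterion for Unbroken Betting.

**Theorem 2.** *Assume (A) and (B). Almost surely, betting is unbroken if and only if*

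$$\sum_k2^k\varepsilon_k<\infty. \tag{16}$$

*In particular, with bounded signals the public odds against the winner either stay bounded away from zero or are $o(2^{-k})$.*

Proof: We have $E[2^ke_k\mid\mathcal G_{k-1}]=2^k\varepsilon_{k-1}$. A series of nonnegative adapted terms converges almost surely where the series of their conditional means converges. So (16) implies $2^ke_k\to0$. By (13), $e_k<h_{k-1}$ for all large k, and (6) gives U.

For the converse, put

$$Y_k=\prod_{i=1}^k2Z_i,\qquad W_k=Y_0+\dots+Y_k,\qquad V_k=Y_k/W_k. \tag{17}$$

Then $V_k=\varphi(V_{k-1}Z_k)$, where $\varphi(v)=2v/(1+2v)$. We need two facts about this recursion.

*(i) If $\limsup V_k\le\frac12$, then $V_k\to0$.* Fix a rational $u>0$. The iterates of the increasing map $v\mapsto\varphi((1+\delta)v)$, started at u, converge to $1-1/(2+2\delta)>\frac12$. So some iterate, say the r-th, equals a number $v'>\frac12$. By (10), $P(V_{k+r}\ge v'\mid\mathcal G_k)\ge\delta^r$ whenever $V_k\ge u$. Hence $V_k\ge u$ infinitely often implies $V_k\ge v'$ infinitely often.

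*(ii) If $V_k\to0$, then $W_k$ is bounded.* The variable $Z_k$ has conditional mean 1. It is at most $Z^*(\xi_k)$, where $Z^*=\max_j f_j/f_1$ is integrable. Choose M with $E[Z^*;Z^*>M]\le\frac18$, and put $u=1/(12M)$. If $V_{k-1}\le u$, then

$$E[V_k\mid\mathcal G_{k-1}]\ge\tfrac{12}{7}V_{k-1}\,E[Z_k;Z_k\le M\mid\mathcal G_{k-1}]\ge\tfrac32V_{k-1}.$$

Fix m, and let τ be the first $k\ge m$ with $V_k>u$. Since $0\le V_k\le1$, summing the expected increments gives $E\sum_{m\le k<\tau}V_k\le2$. If $V_k\to0$, then $\tau=\infty$ for some m, and so $\sum V_k<\infty$. Therefore $W_k=\prod_{i=1}^k(1-V_i)^{-1}$ is bounded.

Now suppose that U occurs. By Theorem 1, every bettor after some time m backs horse 1 alone. By (12), $2^k\varepsilon_k=CY_k$ for $k\ge m$, where $C>0$ does not depend on k. Repeated use of (8) gives

$$CY_k<2^kh_k\le2^mh_m+\tfrac12CW_k\qquad(k>m).$$

If $W_k$ were unbounded, this would give $\limsup V_k\le\frac12$, and (i) and (ii) would yield a contradiction. So $W_k$ is bounded, which is (16).

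The last sentence of the theorem now follows from Theorem 1. ∎

## §4. The Threshold.

The information in a signal is measured by the Kullback–Leibler numbers

$$I=\min_{j\ne1}E\log\frac{f_1}{f_j},\qquad J=\inf_\theta E\log\frac{f_1}{f_\theta}, \tag{18}$$

where $f_\theta$ runs over the mixtures of the rivals' densities. Infinite values are allowed. We have $J\le I$, with equality for two horses. One bit is the value $\log2$.

Suppose first that $I\le\log2$. Put $\Lambda_k^j=\prod_{i\le k}f_j(\xi_i)/f_1(\xi_i)$, and let j attain the minimum in (18). By (11), $\Lambda_k^j\pi_1^{(k)}/\pi_j^{(k)}$ is a positive $\mathcal G_k$-martingale, so its paths are bounded. Hence $\inf_k\varepsilon_k/\Lambda_k^j>0$. But $\log(2^k\Lambda_k^j)$ is a random walk with integrable steps of mean $\log2-I\ge0$, so it is nonnegative infinitely often. Thus (16) fails, and $P(U)=0$.

In the other direction, we use the following observation.

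$$\text{If }\ \frac{Y_k}{Y_m}<\frac{2g_m}{\varepsilon_m}\ \text{ for } m<k\le t,\ \text{ then bettors } m+1,\dots,t \text{ all back horse 1.} \tag{19}$$

Indeed, if bettors $m+1,\dots,k-1$ have backed it, then (12) and (13) give

$$e_k=2^{-(k-m)}\varepsilon_mY_k/Y_m<2^{-(k-1-m)}g_m\le h_{k-1}.$$

Suppose that $J>\log2$. As β decreases to 0, the quantity $[1-E(2f_\theta/f_1)^\beta]/\beta$ increases to $E\log(f_1/f_\theta)-\log2>0$. So the open sets $\{\theta:E(2f_\theta/f_1)^\beta<1\}$, for $0<\beta<1$, are nested and cover the simplex. By compactness one β serves for all θ. Then $Y_k^\beta$ is a supermartingale, and the maximal inequality together with (19) gives

$$P(U\mid\mathcal G_m)\ge1-\Bigl(\frac{\varepsilon_m}{2g_m}\Bigr)^\beta. \tag{20}$$

If bettor m backs horse 1 alone and $h_m\le c$, then (8) gives

$$\frac{\varepsilon_m}{2g_m}<\frac1{2\log2}<1. \tag{21}$$

By Theorem 1 this happens infinitely often outside S. Lévy's law now shows that U occurs almost surely outside S.

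For two horses, a single bet on horse 1 already gives U positive conditional probability. Since $I>\log2$, signals with $Z_k<\frac12$ have positive probability. After a bet on horse 1, such a signal produces another bet on it by (6) and (8), and $h_k\le\frac34h_{k-1}$. A finite string of such signals leads to (21).

Finally, suppose that the signal space is finite and $I>\log2$. Let $L(\xi)$ be the vector of ratios $f_j(\xi)/f_1(\xi)$, $j\ne1$. Call the prior *generic* if

$$\sum_{j\ne1}\pi_j^{(0)}\Lambda^j\bigl(L_j(\xi)-L_j(\xi')\bigr)\ne0$$

whenever $L(\xi)\ne L(\xi')$ and Λ is a finite, possibly empty, componentwise product of values of L. Only countably many hyperplanes are excluded.

For a generic prior, as long as every bettor backs horse 1, the disclosed value $e_k$ determines $L(\xi_k)$. Then $\pi^{(k)}=p^{(k)}$, by induction on k. So up to and including the first bettor who does not back horse 1,

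$$e_k=\sum_{j\ne1}\frac{\pi_j^{(0)}}{\pi_1^{(0)}}\Lambda_k^j\le2^{-k}\varepsilon_0M^*,\qquad\text{where } M^*=\sup_{k\ge1,\ j\ne1}2^k\Lambda_k^j.$$

By the law of large numbers $M^*$ is finite, and its law depends only on the signal laws. By (6) and (13), every bettor backs horse 1 if $M^*<2g_0/\varepsilon_0$. The cases together give our main result.

**Theorem 3.** *Assume (A) and (B), and let Q be any number in (0,1).*

*(a) If $I\le\log2$, then $P(U)=0$. With bounded signals, betting then almost surely stops and the winner is not revealed. With unbounded signals, betting is almost surely intermittent.*

*(b) If $J>\log2$, then almost surely there is either silence or unbroken betting, and $P(U)\ge1-(\varepsilon_0/2g_0)^\beta$. Here $\beta>0$ depends only on the signal laws. With unbounded signals, $P(U)=1$.*

*(c) If the signal space is finite and $I>\log2$, then $P(U)\to1$ as $\varepsilon_0/g_0\to0$, uniformly over generic priors.*

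*(d) For two horses, $P(U)>0$ if and only if $I>\log2$ and horse 1 has positive probability of being backed at least once.*

[For three or more horses and $J\le\log2<I$, we have not decided whether $P(U)$ can be positive when the signal space is infinite or the prior is not generic. Theorem 2 still applies in those cases.]

## §5. The Special Case of Normal Signals.

Let $n=2$, and let $f_1,f_2$ be normal densities with equal variances and different means. Then $X_k=-\log Z_k$ is normal with mean I and variance 2I. Under the law $P_2$ that holds when horse 2 wins, its mean is $-I$. By Theorem 1 the winner is revealed almost surely. We measure the speed by the public log-odds $\ell_k=\log(1/\varepsilon_k)$.

**Theorem 4.** *For two horses with these signals, and under (B), almost surely as $k\to\infty$,*

$$\begin{aligned}
\ell_k&\sim Ik &&\text{if } I>\log2,\\
\log\ell_k&\sim4\sqrt{I\log k} &&\text{if } I=\log2,\\
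\log\ell_k&\sim2\sqrt{I\log k} &&\text{if } I<\log2.
\end{aligned}$$

Proof: If $I>\log2$, then U occurs by Theorem 3. By (12), $\ell_k-(X_1+\dots+X_k)$ is eventually constant, and the first line follows.

Let $I\le\log2$. Put $\kappa=2$ if equality holds, and $\kappa=1$ otherwise. Below, $\eta>0$ is arbitrarily small, and C denotes positive constants that do not depend on m. Write $\Psi(t)=P(X_1>t)$, so that $\log(1/\Psi(t))\sim t^2/(4I)$.

Put $y_k=\log(h_k/\varepsilon_k)$. A bettor backs at most one of the two horses. So, by (6) and (8), bettor k backs horse 1 exactly when $y_{k-1}+X_k>0$, and then

$$0<y_k\le\log\frac{1+\exp(y_{k-1}+X_k)}2. \tag{22}$$

Otherwise $y_k\le0$. For an abstention this is (12). After a bet on horse 2, (8) with the horses exchanged gives $Qs_0'p_2>s_2'$, which rules out $Qs_0'p_1>s_1'$. Note also that a bet on horse 2 requires $Qs_0p_2>s_2>cs_0$, and hence $e_k>q$.

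Betting is intermittent by Theorem 3. Define $a_1<b_1<a_2<\cdots$ so that bettors $a_m,\dots,b_m-1$ form the m-th *run* of backers of horse 1. Bettors $b_m,\dots,a_{m+1}-1$ form the m-th *pause*. All late pauses consist of abstentions.

The normal density is log-concave. Hence, among levels $t\ge0$, the conditional excess of $X_k$ over t is stochastically largest at $t=0$, and the same holds for $-X_k$. With (11) and (22), this gives, for $m\ge2$,

$$E\,y_{a_m}\le C,\qquad E\bigl[\varepsilon_{b_m}/h_{b_m-1}\bigr]\le C,\qquad y_{b_m}\ge-C\ \text{ if bettor } b_m \text{ abstains}. \tag{23}$$

For the last bound, observe that abstention confines $e_k$ to an interval with left end $h_{k-1}$. The conditional mean on this interval is at most the conditional mean on $[h_{k-1},\infty)$.

*The runs.* We use a power of y as a test function.⁷ Fix $0<\gamma<1$ and put $\Phi(y)=B+(1+y)^\gamma$. If B is large enough, then for all $y>0$,

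$$E\Bigl[\Phi\Bigl(\log\frac{1+\exp(y+X_1)}2\Bigr);\ y+X_1>0\Bigr]\le\Phi(y)-C^{-1}(1+y)^{\gamma-\kappa}. \tag{24}$$

To verify this, write the argument of Φ as $y+(X_1-\log2)+\log(1+\exp(-y-X_1))$. On the event $|X_1|\le y/2$ the last term is exponentially small in y, and the complementary event contributes a normal tail. By Taylor's formula, as $y\to\infty$ the mean change in $(1+y)^\gamma$ is asymptotic to

$$-\gamma(\log2-I)\,y^{\gamma-1}\quad(\kappa=1),\qquad -\gamma(1-\gamma)I\,y^{\gamma-2}\quad(\kappa=2).$$

The constant B contributes $-B\,P(X_1\le-y)$. For large B this secures (24) on the remaining bounded range of y.

Let $r_m=b_m-a_m$. Consider the process equal to $\Phi(y_k)$ during the m-th run and to 0 afterwards. By (22) and (24) it is a supermartingale, and by (23) its initial mean is bounded. Therefore

$$P\bigl(\max_{\rm run}(1+y_k)>M\bigr)\le CM^{-\gamma},\qquad E\sum_{\rm run}(1+y_k)^{\gamma-\kappa}\le C.$$

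Together these give $P(r_m>M^\kappa)\le CM^{-\gamma}$.

Since γ may be taken near 1, the Borel–Cantelli lemma gives $y_k\le m^{1+o(1)}$ throughout the m-th run. Also $\sup_{m\ge2}E\,r_m^\alpha<\infty$ for every $0<\alpha<1/\kappa$. Hence $\sum m^{-1-\eta}r_m^\alpha$ converges, and

$$(r_1+\dots+r_m)^\alpha\le r_1^\alpha+\dots+r_m^\alpha=O(m^{1+\eta}).$$

This proves the upper bound in

$$r_1+\dots+r_m=m^{\kappa+o(1)}. \tag{25}$$

The lower bound is trivial for $\kappa=1$. Let $\kappa=2$ and $h_{a_m}\le c$. By (19) and (21), $r_m>t$ if the first t partial sums of the steps $X_k-\log2$, $k>a_m$, are nonnegative. These steps have a symmetric continuous law. By Sparre Andersen's theorem the probability is $\binom{2t}{t}4^{-t}\ge C^{-1}t^{-1/2}$.

So the probability that all runs with index in $(m/2,m]$ begin with $h\le c$ and have length at most $m^{2-2\eta}$ is at most

$$(1-C^{-1}m^{\eta-1})^{m/2}. \tag{26}$$

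This is summable in m. Since $h_k\to0$, (25) follows.

Let N be the number of bets on horse 1 up to time k. By (7), $h_k\ge2^{-N}g_0$. In the other direction, the signals that immediately follow bets on horse 1 are independent and identically distributed. A positive fraction of them have $X>\log2$, and each of these multiplies h by at most $\frac34$. Since h is eventually nonincreasing, $\log(1/h_k)$ is eventually between two positive multiples of N. By (25),

$$\log(1/h_k)=m^{\kappa+o(1)}\qquad(a_m\le k<a_{m+1}). \tag{27}$$

*The pauses, from above.* By (23) and the maximal inequality,

$$P\Bigl(\sup_{k\ge b_m}\varepsilon_k>m^{1+\eta}h_{b_m-1}\Bigr)\le Cm^{-1-\eta}.$$

So for all large m we have $y_k\ge-(1+\eta)\log m$ throughout the m-th pause. A bettor who finds such a value of y ends the pause with probability at least $\Psi((1+\eta)\log m)$. By Borel–Cantelli, the m-th pause has length

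$$O\bigl(m/\Psi((1+\eta)\log m)\bigr). \tag{28}$$

*The pauses, from below.* Suppose that bettor $b=b_m$ abstains and that $h=h_b\le m^{-4}$. By Theorem 1 and (27), both conditions hold for all large m. Put

$$D=(1-\eta)\log m,\qquad T=\lfloor1/\Psi(D)\rfloor,$$

and let A be the event that the next T bettors abstain. Along A, the successive values of $d=-y\ge0$ are determined by the public history at time b.

While $d\le\log m$, a bet on horse 2 requires $Z>qm^3$. Under either P or $P_2$, this has probability at most some $\rho=o(\Psi(D))$. An abstention multiplies ε by the ratio of its probabilities under $P_2$ and P, which is at most $1/(1-\Psi(d)-\rho)$. So for large m, each abstention raises d by at most a constant, and by at most $4\Psi(D)$ when $d\ge D$. Starting from (23), induction gives $d\le D+C<\log m$ for all T steps. By Bayes' rule,

$$P(A\mid\mathcal G_b)=\frac{\varepsilon_b}{\varepsilon_{b+T}}P_2(A\mid\mathcal G_b)\ge C^{-1}m^{\eta-1}P_2(A\mid\mathcal G_b),$$

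where $\varepsilon_{b+T}$ denotes the value taken on A.

We claim that $P_2(A\mid\mathcal G_b)$ is bounded below. For large m, bettor $b+1$ abstains at least when $2\le Z\le3$, and this has a fixed positive $P_2$-probability. After her abstention, (11) gives $\varepsilon\ge(1+\delta')h$, where $\delta'=P(2\le Z\le3)$. If the next bet is on horse 1, it takes ε below h. Since $1/\varepsilon_k$ is a positive $P_2$-martingale, this has $P_2$-probability at most $1/(1+\delta')$. The $P_2$-probability that the next bet is on horse 2 and comes by time $b+T$ is at most $T\rho\to0$. The claim follows.

The estimate (26) now applies to the pauses. For all large m, some pause with index in $(m/2,m]$ has length at least

$$1/\Psi\bigl((1-\eta)\log(m/2)\bigr). \tag{29}$$

*Conclusion.* By (25), (28) and (29), $\log a_m\sim(\log m)^2/(4I)$. Hence $\log m\sim2\sqrt{I\log k}$ for $a_m\le k<a_{m+1}$. For these k we have shown that $-O(\log m)\le y_k\le m^{1+o(1)}$. So (27) gives

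$$\ell_k=\log(1/h_k)+y_k=m^{\kappa+o(1)},$$

and $\log\ell_k\sim2\kappa\sqrt{I\log k}$. ∎

For the herding model with two actions and the same signals, Hann-Caruthers, Martynov and Tamuz⁸ proved that $\ell_k\sim2\sqrt{I\log k}$, in our notation. Below one bit, the pool gives this same expression for $\log\ell_k$. Its log-odds thus grow much faster than in the herding model, but more slowly than any power of k. Above one bit they grow at the same rate as if all signals were published.

---

⁷ This device is standard for passage times; see Aspandiiarov, S., Iasnogorodski, R., and Menshikov, M., *Ann. Probab.* 24, 1996. With equality, (22) would be a random difference equation for $\exp y_k$ of the kind studied by Kesten, H., *Acta Math.* 131, 1973.

⁸ Hann-Caruthers, W., Martynov, V. V., and Tamuz, O., "The Speed of Sequential Asymptotic Learning," arXiv:1707.02689, Theorem 4.

---

## §6. An Example.

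Take two horses, with $Q=.9$, $s^{(0)}=(1,1)$ and $\pi^{(0)}=(\frac12,\frac12)$. Each bettor receives a tip that names the winner with probability $a>\frac12$. Then $h_0=.8$ and

$$I=(2a-1)\log\frac a{1-a}.$$

This equals $\log2$ at about $a=.777$.

For $a=\frac34$ we have $I=\frac12\log3<\log2$. Betting almost surely stops with the winner still in doubt, although infinitely many bettors hold tips. Lowering the take to any other positive value does not change this.

For $a=\frac45$ we have $I=\frac65\log2$, and the first bettor backs horse 1 if her tip names it. With positive probability, all but finitely many bettors back the winner and disclose their tips.

For $a=.9$ we may take $\beta=\frac12$ in (20), since $E(2Z)^{1/2}=.6\sqrt2<1$. With probability .81 the first two tips are correct. Then $\varepsilon_2=1/81$, and (8) gives $g_2>.0794$. By (20),

$$P(U)\ge.81\left(1-\sqrt{\frac{1}{81\cdot2\cdot.0794}}\right)>.58.$$

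The bettors in these results behave as Thrall's do: stakes are divisible, and each bettor ignores the wagers that will follow hers. We have not determined whether the threshold remains at one bit when bettors anticipate their successors.
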